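\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ft}{\mathcal{F}_t}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{The Mean Delay Region of Fixed-Route Multihop Fading Networks, up to a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given an end-to-end mean delay target for each flow of a wireless network, can any policy meet all the targets? We answer this by a geometric test on the capacity region. At every load, the test is accurate up to a factor logarithmic in the inverse distance to capacity. We assume fixed routes, bounded i.i.d.\ arrivals and channels and, for necessity, a positive probability of arrival-free slots and of link outages. Constants depend on the size of the network and on one nondegeneracy parameter. The achieving policy is centralized and uses the statistics. In heavy traffic we remove the logarithmic gap in two cases. With finitely many channel states, the flows split into delay classes of order $1$, $\log(1/\epsilon)$ and $1/\epsilon$. With independent continuous fading and pairwise interference, at a nondegenerate boundary point, the classes are $1$, $1/\sqrt\epsilon$ and $1/\epsilon$. In both cases we find exactly which assignments of flows to classes are possible. Finally, on a two-link network, every tuning of queue weighted backpressure that keeps both delays finite gives delay of order at least $1/\epsilon$ to a flow that could have had $1/\sqrt\epsilon$.
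\end{abstract}

\section{Introduction and Literature Review}
The capacity region of a multihop wireless network specifies which arrival rates can be carried, and backpressure scheduling achieves it \cite{TE,GNT}. Quality-of-Service (QoS) calls for a second region. Each flow asks for an end-to-end mean delay, the requests may differ by orders of magnitude, and one needs to know whether they are compatible. We call the set of compatible requests the \emph{mean delay region}.

Our starting point is the work of Krishnan and Sharma \cite{KS}. They multiply the backpressure of each flow by a weight that increases when the backlog of the flow passes a threshold given by Little's Law. In their simulations, close to the capacity boundary, selected flows obtain much lower delays without harming the others. A per-slot version of the rule is studied in \cite{KS2}. This raises two questions. Which flows can be protected in this way, and by how much? And is reweighting the backpressure enough to do it?

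Achievable delay regions are known exactly for systems with conservation laws, such as the multiclass single server queue \cite{CM}. For networks, quadratic test functions give outer bounds \cite{BPT,KK}. In the other direction, there are delay guarantees for particular wireless policies \cite{XE,JM}, and the optimal scaling of the total queue length is known for a class of single-hop switched networks \cite{SWZ}.

Heavy traffic theory gives sharp results at distance $\epsilon$ from the boundary of a polyhedral capacity region. These include the optimality of MaxWeight for the workload of a single bottleneck \cite{Stolyar,ES}, its analysis with several bottlenecks \cite{HM}, and recent results with known job sizes \cite{XSRG}. They concern the scale $1/\epsilon$, on which a protected flow is invisible. Logarithmic safety stocks are a known device for avoiding idleness \cite{BW,Meyn}.

The closest results at smaller scales concern energy. Berry and Gallager \cite{BG} showed that a single fading link needs delay of order $1/\sqrt\epsilon$ to come within $\epsilon$ of its minimum power. Neely \cite{Neely} extended this bound to the average delay of a multiuser downlink, attained it up to a logarithmic factor, and found a logarithmic law for piecewise linear costs. The scales $1/\sqrt\epsilon$ and $\log(1/\epsilon)$ are therefore familiar. We know of no earlier matching inner and outer bounds on the whole vector of per-flow delays in a multihop fading network.

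This paper makes the following contributions, under assumptions (A1) and (A2) of Section II.
\begin{itemize}
\item We define a number $\Psi$ from the capacity region, the load, the routes and the targets. The least factor by which the targets must be relaxed lies between $c(1+\Psi)$ and $C(1+\Psi)\log(2/s)$, where $s$ is the smallest spare capacity of a link (Theorem~\ref{thm:main}). There is no heavy traffic limit, and no assumption on the number of bottlenecks or the curvature of the boundary.
\item The upper bound is attained by MaxWeight scheduling with weights obtained from a convex regularizer, combined with rate reservations. The regularizer is built from the capacity region, one scale at a time.
\item In heavy traffic we determine the region up to a constant factor for finite-state channels (Theorem~\ref{thm:finite}), and for independent continuous fading with pairwise interference at nondegenerate boundary points (Theorem~\ref{thm:cont}).
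\item On a two-link network with continuous fading, the per-slot rule of \cite{KS,KS2} misses the region by a factor of order $1/\sqrt\epsilon$, for all positive nondecreasing weight functions (Theorem~\ref{thm:bp}).
\end{itemize}
Our policy is centralized and knows the statistics. The constants are not optimized, and some are exponential in the number of links.

Section II gives the model and defines the test. Section III constructs the policy, and Section IV proves the bounds on the region. Section V treats heavy traffic, and Section VI concludes.

\section{System Model and Problem Formulation}
The network has a set $E$ of links and a set $F$ of flows. Flow $f$ follows a fixed route of distinct links, and every link is on some route. We write $f\ni e$ if $f$ uses $e$. Time is slotted, traffic is divisible, and the network starts empty.

The channel states $\gamma(t)$ are i.i.d. There are finitely many schedules $I$, and $\mu_e(I,\gamma)\in[0,1]$ is the rate of link $e$ under schedule $I$ in state $\gamma$. In slot $t$ the controller observes $\gamma(t)$ and picks a schedule, or a time sharing of schedules. Link $e$ then forwards an amount $S_e(t)$ of its waiting traffic, not exceeding its rate. At the end of the slot an amount $A_f(t)\in[0,1]$ of flow $f$ arrives at its source. The vectors $A(t)$ are i.i.d.\ with mean $\lambda$, and independent of the channels. A policy is any causal, possibly randomized, rule for these choices. Let $\Ft$ be the history just before $\gamma(t)$ is revealed.

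We fix $\delta\in(0,1)$ and assume the following.
\begin{itemize}
\item[(A1)] $\lambda_f\ge\delta$ for every flow $f$.
\item[(A2)] $\Prob(A(t)=0)\ge\delta$, and $\Prob(\mathcal G_e)\ge\delta$ for every link $e$. Here $\mathcal G_e$ is the event that $e$ has rate at least $\delta$ under some schedule, while all other links have rate zero under every schedule.
\end{itemize}
The channel condition holds, for some $\delta$, whenever the links fade independently and each is sometimes usable and sometimes in outage. Until Section V, $c$ and $C$ denote positive constants that depend only on $|E|$, $|F|$ and $\delta$. They may change from line to line. We write $|\cdot|$ for the Euclidean norm of a vector, $\mathbf e_e$ for a coordinate vector, and $\Delta Y=Y(t+1)-Y(t)$.

Let $Q^f(t)$ be the total backlog of flow $f$. For a process $Y$, put $\E_T[Y]=T^{-1}\sum_{t<T}\E[Y(t)]$, and define $\Prob_T$ likewise. Following Little's Law, the mean delay of $f$ is $\limsup_T\E_T[Q^f]/\lambda_f$. It is always at least one, so we consider only targets $D_f\ge1$.

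\begin{definition}
A vector $D$ of targets is \emph{attainable} if some policy gives every flow $f$ a mean delay of at most $D_f$. The \emph{relaxation factor} of $D$ is
\[
\kappa(D)=\inf\{m\ge1: mD\text{ is attainable}\}.
\]
\end{definition}

Let $X_e(t)$ be the traffic in the network that has yet to cross link $e$. This is similar to the virtual queues of \cite{SM}. With $a_e=\sum_{f\ni e}A_f$,
\begin{equation}
X(t+1)=X(t)+a(t)-S(t),\qquad |\Delta X_e|\le|F|. \label{eq:X}
\end{equation}
The link loads are $\rho=\E[a(t)]$. The capacity region $\Gamma\subset[0,1]^E$ is the set of means of service vectors permitted by the channel. It is compact, convex, and closed under decreasing coordinates. Each of its points is the mean rate of a rule that chooses a schedule at random given the channel state, and then silences each link with a fixed probability \cite{GNT}.

We assume that $\rho\in\Gamma$ and that the slacks
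\[
s_e=\max\{x:\rho+x\mathbf e_e\in\Gamma\},\qquad s=\min_e s_e,
\]
are positive. For link weights $w\ge0$ define
\[
H(w)=\E\max_I\ip{w}{\mu(I,\gamma)},\qquad h(w)=H(w)-\ip w\rho,
\]
and $g=1+h$. Since $h(w)=\max_{\sigma\in\Gamma}\ip{w}{\sigma-\rho}$, the function $h$ is convex and positively homogeneous, and
\begin{equation}
h(w)\ge s_ew_e,\qquad |h(w)-h(w')|\le\|w-w'\|_1. \label{eq:h}
\end{equation}

Call a link \emph{critical} if $s_e<\delta$. Let $E_0$ be the set of critical links and $n=|E_0|$. Vectors indexed by $E_0$ are extended by zero to $E$. The test uses the convex body
\[
\Pi=\{w\in\R_+^{E_0}:h(w)\le1\}.
\]
By (\ref{eq:h}), $\Pi$ lies in $[0,1/s]^{E_0}$ and contains every $w\in\R_+^{E_0}$ with $\|w\|_1\le1$. The targets enter only through the loosest target on each link,
\[
B_e=\max_{f\ni e}D_f,\qquad \|p\|_B=\sum_{e\in E_0}B_e|p_e|.
\]

\begin{definition}
For $\mathcal S\subset\R^{E_0}$ let
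\[
\Psi(\mathcal S)=\sup\Big\{\frac{|p|^2}{\|p\|_B}:\ p\in\mathcal S-\mathcal S,\ p\ne0\Big\}.
\]
Let $\theta=\max_{w\in\Pi}\ip Bw$ and $\Pi_k=\{w\in\Pi:\ip Bw\le2^{-k}\theta\}$. Define
\[
\Psi=\Psi(\Pi),\quad \Psi^*=\sum_{k\ge0}\Psi(\Pi_k),\quad L=\max_{e\in E_0}\frac{\log(2/s_e)}{B_e}.
\]
If $E_0$ is empty, all three are zero.
\end{definition}

Since $B_e\ge1$, we have $|p|^2\le\|p\|_\infty\|p\|_B$, and hence
\begin{equation}
\Psi(\Pi_k)\le\min(\Psi,2^{-k}\theta). \label{eq:tail}
\end{equation}
Replacing $D$ by $mD$ divides each of $\Psi$, $\Psi^*$ and $L$ by $m$.

The meaning of $\Psi$ is as follows. If $p\in\Pi-\Pi$, a stable policy can give the process $\ip pX$ only a bounded drift on average. Its noise has variance of order $|p|^2$, so it must wander over a range of order $|p|^2$. The targets allow a range of only $\|p\|_B$. We will show that, up to a logarithmic factor, these one-dimensional obstructions are the only ones.

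\section{Regularized Weights and the Scheduling Policy}
Throughout this section we assume $\Psi^*\le1$ and $L\le1$, which can be arranged by scaling $D$. The link weights will maximize $\ip wX$ minus a convex function of $w$, as in regularized online learning \cite{SS}. They are then the gradient of a convex function of $X$, as in \cite{Meyn}. The regularizer must be curved enough for the weights to move slowly. Its gradient must also be small, because the gradient determines the backlog.

\subsection{Construction of the Regularizer}
We begin with a single scale.

\begin{lem}\label{lem:one}
Let $\mathcal S\subset\R^{E_0}$ be compact and convex, with nonempty interior and $0\in\mathcal S$. There is a smooth convex function $G$ on $\R^{E_0}$ with $G(0)=0$ such that $\nabla^2G\succeq\mathrm{Id}$ on $\mathcal S$, and $|\partial_eG|\le C\Psi(\mathcal S)B_e$ everywhere.
\end{lem}
\begin{proof}
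By John's theorem \cite{John}, there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset\mathcal S-\mathcal S\subset\sqrt n\,\mathcal E$. Choose a basis $p^1,\dots,p^n$ that is orthonormal for the inner product with unit ball $\mathcal E$, and orthogonal for $(x,y)_B=\sum_eB_e^2x_ey_e$. Put $l_i^2=(p^i,p^i)_B$. The coordinates of $w$ in this basis are $y_i(w)=(w,p^i)_B/l_i^2$. They satisfy $|y_i|\le\sqrt n$ on $\mathcal S$, and $|\partial_ey_i|\le B_e/l_i$. Since $p^i\in\mathcal S-\mathcal S$,
\[
|p^i|^2\le\Psi(\mathcal S)\|p^i\|_B\le\sqrt n\,\Psi(\mathcal S)\,l_i.
\]
Take
\[
G(w)=n(1+n)^{3/2}\sum_i|p^i|^2\Big(\sqrt{1+y_i(w)^2}-1\Big).
\]
The last two bounds give the claim about $\partial_eG$. On $\mathcal S$, for any vector $v$,
\[
v^\top\nabla^2G\,v\ge n\sum_i|p^i|^2y_i(v)^2\ge\Big|\sum_iy_i(v)p^i\Big|^2=|v|^2.\qedhere
\]
\end{proof}

We now add up the scales, and extend the sum to the whole orthant by a perspective transformation.

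\begin{lem}\label{lem:reg}
Let $\nu(w)=1+\ip Bw/\theta$. There are a constant $C_1\ge1$, depending only on $n$, and a smooth function $R_0$ on $\R_+^{E_0}$ such that
\[
\nabla^2R_0(w)\succeq\frac{\mathrm{Id}}{8g(w)},\qquad|\partial_eR_0(w)|\le C_1B_e\nu(w).
\]
\end{lem}
\begin{proof}
Let $G_k$ be given by Lemma~\ref{lem:one} for $\Pi_k$. Note that $\theta\ge1$, and put
\[
G(u)=\sum_{k=0}^{\lceil\log_2\theta\rceil}2^kG_k(2^{-k}u).
\]
Then $G(0)=0$ and $|\partial_eG|\le C\Psi^*B_e\le CB_e$.

Suppose $u\ge0$ and $\ip Bu\le\theta$, so that $h(u)\le\|u\|_1\le\theta$. For the least $k\ge0$ with $h(u)\le2^k$, we have $2^{-k}u\in\Pi_k$ and $2^k\le2g(u)$. All terms of $G$ are convex, and so
\begin{equation}
\nabla^2G(u)\succeq\frac{\mathrm{Id}}{2g(u)}. \label{eq:G}
\end{equation}

For $w\ge0$ let $u=w/\nu(w)$, which satisfies $\ip Bu<\theta$. Define $R_0(w)=\nu G(u)+\theta\nu^2/2$. Then
\[
\nabla R_0(w)=\nabla G(u)+\frac{G(u)-\ip u{\nabla G(u)}}{\theta}B+\nu B.
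\]
The numerator is at most $C\ip Bu\le C\theta$ in absolute value. This proves the gradient bound.

For a direction $v$, put $x=\ip Bv/\theta$. Differentiating again,
\[
v^\top\nabla^2R_0\,v=\frac1\nu(v-xu)^\top\nabla^2G(u)(v-xu)+\theta x^2.
\]
By homogeneity $\ip Bw\le\theta h(w)$, so $\nu g(u)=\nu+h(w)\le2g(w)$. If $u\ne0$, then $u/h(u)\in\Pi-\Pi$, and so
\[
|u|^2\le\Psi\,h(u)\ip Bu\le\theta g(w).
\]
Combining these two bounds with (\ref{eq:G}),
\[
v^\top\nabla^2R_0\,v\ge\frac{|v-xu|^2+|xu|^2}{4g(w)}\ge\frac{|v|^2}{8g(w)}.\qedhere
\]
\end{proof}

\subsection{Algorithm Description}
A large $X_e$ does not by itself mean that link $e$ has anything to send, since the traffic may still be upstream. We deal with this by ordering the links.

Rank the flows by increasing $D_f$, breaking ties in a fixed way. The \emph{owner} of a critical link $e$ is the highest ranked flow using it, so the owner's target is $B_e$. Number the critical links $1,\dots,n$ by the rank of the owner, and links with the same owner by their position on its route. Then $B_1\le\dots\le B_n$. Put
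\[
b_e=2C_17^eB_e,\quad\tau(w)=1+\frac{\ip bw}\theta,\quad R=R_0+\frac{\theta\tau^2}2.
\]
By Lemma~\ref{lem:reg}, $\nabla^2R\succeq\mathrm{Id}/(8g)$ and
\begin{equation}
\tfrac12b_e\tau\le\partial_eR\le\tfrac32b_e\tau,\qquad1\le\tau\le Cg. \label{eq:R}
\end{equation}
Let $K\ge1$ be a large constant, to be fixed later. Define
\begin{equation}
V(X)=\max_{w\in\R_+^{E_0}}\big[\ip wX-KR(w)\big]. \label{eq:V}
\end{equation}
The function $R$ is strictly convex, and grows quadratically by (\ref{eq:R}). Hence there is a unique maximizer $w(X)$. If $E_0$ is empty we take $w=0$ and $V=0$.

\begin{lem}\label{lem:w}
Let $w=w(X)$. For every critical link $e$,
\begin{equation}
X_e\le\tfrac32Kb_e\tau(w),\quad\text{and}\quad X_e\ge\tfrac12Kb_e\tau(w)\text{ if }w_e>0. \label{eq:kkt}
\end{equation}
If $K$ exceeds a suitable constant and $\|X'-X\|_\infty\le|F|$, then $\|w(X')-w\|_1\le Cg(w)/K$, with $C$ independent of $K$.
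\end{lem}
\begin{proof}
At the maximizer, $X_e\le K\partial_eR(w)$, with equality if $w_e>0$. With (\ref{eq:R}) this gives (\ref{eq:kkt}). Let $w'=w(X')$. Adding the optimality conditions at $w$ and $w'$, and using the convexity of $g$,
\begin{align*}
\ip{X'-X}{w'-w}&\ge K\ip{\nabla R(w')-\nabla R(w)}{w'-w}\\
&\ge\frac{K|w'-w|^2}{8\max(g(w),g(w'))}.
\end{align*}
By (\ref{eq:h}), $\|w'-w\|_1\le(C/K)(g(w)+\|w'-w\|_1)$. The claim follows for $K\ge2C$.
\end{proof}

Write $(f,k)$ for the $k$th hop of flow $f$. Call this hop a \emph{guest} unless its link is critical and owned by $f$. Guests receive reserved rates that increase along the route, in the spirit of the regulators of \cite{WSP}.

Let $r_e=\rho_e$ on critical links and $r_e=\rho_e+\delta/|E|$ on the others. By convexity $r\in\Gamma$. Fix a randomized rule, depending only on the channel state, that offers mean rates $r$. Let $\eta=\delta/(2|E|^2|F|)$. For a guest $(f,k)$ on link $e$ put
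\[
\zeta_{f,k}=\frac{\lambda_f+k\eta}{(1-\eta)r_e}.
\]
By (A1), the guests on $e$ have total arrival rate at most $r_e-\delta/|E|$. Their $\zeta_{f,k}$ therefore sum to at most one. The policy is Algorithm~\ref{alg}, where all random choices are independent.

\begin{algorithm}[h]
\caption{Regularized MaxWeight, in slot $t$}\label{alg}
\begin{algorithmic}[1]
\State Toss a coin with heads probability $\eta$.
\If{heads}
\State Use a schedule maximizing $\ip{w(X(t))}{\mu(I,\gamma(t))}$.
\Else
\State Use the fixed rule with mean rates $r$.
\State On each link select at most one guest, $(f,k)$ with probability $\zeta_{f,k}$. It sends as much as it can.
\EndIf
\State On each critical link, the owner sends as much as the remaining rate allows.
\end{algorithmic}
\end{algorithm}

\section{Mean Delay Region}
We first bound the delays under this policy.

\begin{thm}\label{thm:ach}
Assume (A1), $\Psi^*\le1$ and $L\le1$. For a suitable constant $K$, Algorithm~\ref{alg} gives every flow $f$ a mean delay of at most $CD_f$.
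\end{thm}
\begin{proof}
Until $K$ is fixed in Step 3, the constants do not depend on it. All variables are bounded at each finite time, so all expectations exist.

\emph{Step 1: guests.} Let $Q_{f,k}$ be the queue at hop $(f,k)$, and $X_{f,k}=\sum_{j\le k}Q_{f,j}$. Put $\hat X_{f,k}=X_{f,k}$ for a guest, $\hat X_{f,k}=X_e$ if the hop is on a link $e$ owned by $f$, and $\hat X_{f,0}=0$. In every case $\hat X_{f,k}\ge X_{f,k}$. For a guest define
\[
z_{f,k}=X_{f,k}-\hat X_{f,k-1}\le Q_{f,k}.
\]
If $z_{f,k}\ge1$, the guest uses all the service offered to it, so $\E[\Delta X_{f,k}|\Ft]=-k\eta$. On the other hand, we always have
\[
\E[\Delta\hat X_{f,k-1}|\Ft]\ge-(k-1)\eta.
\]
This is trivial for $k=1$. If the previous hop is a guest, it is offered the mean rate $\lambda_f+(k-1)\eta$. If it is on an owned link $e$, that link is offered a mean rate of at most $\rho_e+\eta$.

Thus $z_{f,k}$ has drift at most $-\eta$ when $z_{f,k}\ge1$, and its increments are bounded by $1+|F|$. Let $\alpha=\eta/(2(1+|F|)^2)$ and $\beta=\alpha\eta/2$. With sums over all guests, put
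\[
Z=\sum z_{f,k}^+,\qquad\Phi=1+\sum\exp(\alpha z_{f,k}).
\]
Using $\exp(x)\le1+x+x^2$ for $|x|\le1$, we get
\begin{equation}
\E[\Phi(t+1)|\Ft]\le(1-\beta)\Phi(t)+C. \label{eq:Phi}
\end{equation}
Also $\Phi\ge\exp(cZ)$. In particular $\E[Z(t)]\le C$ for all $t$.

Let $Z_f$ be the part of $Z$ due to flow $f$. Telescoping along the route,
\begin{equation}
X_{f,k}\le Z_f+X_{e'}, \label{eq:chain}
\end{equation}
where $e'$ is the last link owned by $f$ among its first $k$ links. The term $X_{e'}$ is absent if there is no such link.

\emph{Step 2: unused service.} Write $w=w(X(t))$, $g=g(w)$ and $\tau=\tau(w)$. Let $e$ be critical, and let $(f,k)$ be the hop of its owner. Then $X_e$ is the sum of $Q_{f,k}$, $X_{f,k-1}$, and the terms $X_{f',k'}$ of the guests on $e$. Apply (\ref{eq:chain}) to all but the first term. The links $e'$ that appear are distinct, since they have different owners, and all precede $e$ in our numbering. Hence
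\[
X_e\le Q_{f,k}+Z+\sum_{e'<e}X_{e'}.
\]
Suppose $w_e>0$. Since $\sum_{e'<e}b_{e'}\le b_e/6$, (\ref{eq:kkt}) gives
\[
Q_{f,k}\ge\tfrac14Kb_e\tau-Z\ge3KB_e-Z.
\]
Let $O_e\le1$ be the rate offered to link $e$. If $S_e<O_e$, then $Q_{f,k}<1$. In that case $Z\ge KB_e\ge K\log(2/s_e)$, and so $\Phi\ge(2/s_e)^{cK}$. By (\ref{eq:h}), $w_e\le g/s_e$. For large $K$ it follows that, in every slot,
\begin{equation}
w_e(O_e-S_e)\le\frac g{s_e}\,\Phi\,(s_e/2)^{cK}\le\frac CKg\Phi. \label{eq:lost}
\end{equation}

\emph{Step 3: drift.} By (\ref{eq:V}) and Lemma~\ref{lem:w},
\[
\Delta V\le\ip{w(X(t+1))}{\Delta X}\le\ip w{a-S}+Cg/K.
\]
The algorithm gives $\E[\ip w{a-O}|\Ft]=-\eta h(w)=\eta-\eta g$. With (\ref{eq:lost}) and $\Phi\ge1$,
\[
\E[\Delta V|\Ft]\le\eta-\eta g+Cg\Phi/K.
\]
By Lemma~\ref{lem:w} and (\ref{eq:h}), $g$ grows by a factor of at most $1+C/K$ in one slot. For large $K$, (\ref{eq:Phi}) therefore gives
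\[
\E[\Delta(g\Phi)|\Ft]\le-\tfrac12\beta g\Phi+Cg.
\]
We can now fix $K$ so large that
\[
\E[\Delta(V+K^{-1/2}g\Phi)|\Ft]\le\eta-\tfrac12\eta g.
\]
Since $V\ge-KR(0)$, summing over $t$ yields $\limsup_T\E_T[g]\le2$. By (\ref{eq:R}) and (\ref{eq:kkt}), $\limsup_T\E_T[X_e]\le CB_e$ for each critical link. Finally, apply (\ref{eq:chain}) at the last hop of $f$. The link $e'$, if present, has $B_{e'}=D_f$. Hence $\limsup_T\E_T[Q^f]\le CD_f$, and (A1) completes the proof.
\end{proof}

The next result applies to all policies.

\begin{thm}\label{thm:conv}
Assume (A1) and (A2). If $D$ is attainable, then $L\le C$ and $\Psi\le C$.
\end{thm}
\begin{proof}
Fix a policy attaining $D$. Below, $o(1)$ refers to $T\to\infty$. Since $X_e\le\sum_{f\ni e}Q^f$ and $\rho_e\le1$,
\begin{equation}
\E_T[X_e]\le B_e+o(1). \label{eq:mean}
\end{equation}
The increments of $X_e$ are bounded, so (\ref{eq:mean}) implies $\E[X_e(T)]=O(\sqrt T)$. By (\ref{eq:X}), $\E_T[S]\to\rho$.

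Let $U_e=(\max_I\mu_e(I,\gamma)-S_e)\mathbf 1_{\mathcal G_e}$ be the rate wasted when only $e$ is usable. The channel permits the vector $S+U_e\mathbf e_e$, so its average lies in $\Gamma$. Thus
\begin{equation}
\E_T[U_e]\le s_e+o(1). \label{eq:waste}
\end{equation}

\emph{The bound on $L$.} By (\ref{eq:mean}), $\Prob_T(X_e\le2B_e)\ge\frac12-o(1)$. Let $l=\lceil(2B_e+1)/\delta\rceil$. Given $\Ft$, with probability at least $\delta^{2l}$ the next $l$ slots all lie in $\mathcal G_e$ and have no arrivals. If also $X_e(t)\le2B_e$, at least one unit is wasted in these slots. By (\ref{eq:waste}), $ls_e\ge\delta^{2l}/2$. Hence $\log(2/s_e)\le CB_e$.

\emph{The bound on $\Psi$.} Let $\sigma(t)=\E[S(t)|\Ft]\in\Gamma$. For $u\in\Pi$, the variable $y=\ip u{\sigma-\rho}$ satisfies $y\le1$ and $\E_T[y]\to0$. Since $|y|\le2-y$, we get $\E_T|y|\le2+o(1)$. Therefore, for a nonzero $p\in\Pi-\Pi$ and $Y=\ip pX$,
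\begin{equation}
\E_T\big|\E[\Delta Y|\Ft]\big|\le4+o(1). \label{eq:smalldrift}
\end{equation}
Let $\mathcal A$ be the event $|Y(t)|\le2\|p\|_B$. By (\ref{eq:mean}), $\Prob_T(\mathcal A)\ge\frac12-o(1)$. Put $M=(2+|F|)\|p\|_B$. Let $\phi$ be the continuously differentiable function that equals $x^2/2$ on $[-M,M]$ and is affine on either side. On $\mathcal A$, both $Y(t)$ and $Y(t+1)$ lie in $[-M,M]$. By convexity,
\[
\Delta\phi(Y)\ge\phi'(Y)\Delta Y+\tfrac12(\Delta Y)^2\mathbf 1_{\mathcal A}.
\]
The average of the left side is $\E[\phi(Y(T))]/T=o(1)$. Since $|\phi'|\le M$, (\ref{eq:smalldrift}) gives
\begin{equation}
\E_T[(\Delta Y)^2\mathbf 1_{\mathcal A}]\le8M+o(1). \label{eq:var}
\end{equation}

Fix $e\in E_0$, and first suppose $s_e\le\delta^3/8$. By (A2), (\ref{eq:waste}) and Markov's inequality, the event
\[
\mathcal A\cap\mathcal G_e\cap\{A(t)=0\}\cap\{U_e\le\delta/2\}
\]
has $\Prob_T$-probability at least $\delta^2/2-2s_e/\delta-o(1)\ge\delta^2/4-o(1)$. On this event $\Delta Y=-p_eS_e$ and $S_e\ge\delta/2$. So (\ref{eq:var}) gives $p_e^2\le C\|p\|_B$. If instead $s_e>\delta^3/8$, then $|p_e|\le1/s_e\le C$, and the same bound holds because $B_e\ge1$. Summing over $e$ gives $|p|^2\le C\|p\|_B$.
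\end{proof}

Together these give the main result.

\begin{thm}\label{thm:main}
Under (A1) and (A2), for every load with $s>0$ and all targets $D_f\ge1$,
\begin{align}
c(1+L+\Psi)&\le\kappa(D)\le C(1+L+\Psi^*), \label{eq:main1}\\
c(1+\Psi)&\le\kappa(D)\le C(1+\Psi)\log(2/s). \label{eq:main2}
\end{align}
The constants depend only on $|E|$, $|F|$ and $\delta$.
\end{thm}
\begin{proof}
For the lower bounds, apply Theorem~\ref{thm:conv} to any attainable $mD$. For the upper bound in (\ref{eq:main1}), apply Theorem~\ref{thm:ach} to $(1+L+\Psi^*)D$.

For the upper bound in (\ref{eq:main2}) we may assume $n\ge1$. Let $D'_f=\min(D_f,s^{-2})$, and mark the quantities belonging to $D'$ by primes. Clearly $\kappa(D)\le\kappa(D')$. We claim that $\Psi'\le2\Psi+n$.

Let $p\in\Pi-\Pi$, and let $q$ be its restriction to the links with $B_e>s^{-2}$. If $\|q\|_1\ge1$, then $|p|^2\le ns^{-2}\le n\|p\|_{B'}$. Otherwise $q\in\Pi-\Pi$, so $(p-q)/2\in\Pi-\Pi$, and
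\[
|p|^2=|p-q|^2+|q|^2\le2\Psi\|p-q\|_B+\|q\|_1.
\]
The right side is at most $(2\Psi+1)\|p\|_{B'}$, which proves the claim.

Since $\theta'\le ns^{-3}$, (\ref{eq:tail}) now gives $(\Psi^*)'\le C(1+\Psi)\log(2/s)$. Also $L'\le\log(2/s)$. Apply (\ref{eq:main1}) to $D'$.
\end{proof}

In (\ref{eq:main2}), assumption (A2) can be replaced by $\mathrm{Cov}(a(t))\succeq\delta\,\mathrm{Id}$. Indeed, we then have $\E[(\Delta Y)^2|\Ft]\ge\delta|p|^2$, and (\ref{eq:var}) bounds $\Psi$ directly. This covers single-hop networks with nondegenerate arrivals and any channel law, including the case of no fading.

\section{Heavy Traffic Results}
Fix the network, the channel law, and positive rates $\lambda^*$ whose load $\rho^*$ is on the boundary of $\Gamma$. Let $\lambda=(1-\epsilon)\lambda^*$, with (A1) and (A2) holding for a fixed $\delta$. A family of targets $D=D(\epsilon)$ is \emph{order attainable} if $\kappa(D)$ stays bounded as $\epsilon\to0$. In this section $\epsilon$ is small, and constants may depend on anything except $\epsilon$.

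Let $h_0(w)=H(w)-\ip w{\rho^*}\ge0$, so that $h(w)=h_0(w)+\epsilon\ip w{\rho^*}$. The normal cone at $\rho^*$ is $N=\{w\ge0:h_0(w)=0\}$. Let $\mathcal W$ be its linear span.

Call $e$ \emph{saturated} if $\rho^*+x\mathbf e_e\notin\Gamma$ for all $x>0$. The slack of a saturated link tends to zero, and the other slacks stay bounded below. After decreasing $\delta$, we may therefore take $E_0$ to be the set of saturated links. Vectors in $N$ vanish outside $E_0$. Every link has $s_e\ge\epsilon\rho^*_e$.

The following condition says which links must hold the largest backlogs.
\begin{itemize}
\item[(W)] There is $c>0$ such that, for all small $\epsilon$, no nonzero vector of $\mathcal W$ vanishes on $J=\{e\in E_0:B_e\ge c/\epsilon\}$.
\end{itemize}

\begin{lem}\label{lem:ht}
Every order attainable family satisfies (W). Conversely, suppose (W) holds and, for some $\chi\in\{0,\frac12\}$,
\begin{equation}
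\dist(w,\mathcal W)\le C(1+|w|^\chi)\quad\text{for all }w\in\Pi. \label{eq:growth}
\end{equation}
Let $B_{\min}=\min_{e\in E_0}B_e$. Then $D$ is order attainable if $\chi=0$ and $B_{\min}\ge c\log(1/\epsilon)$, or if $\chi=\frac12$ and $B_{\min}\ge c/\sqrt\epsilon$.
\end{lem}
\begin{proof}
Using a point in the relative interior of $N$, write any unit vector $p\in\mathcal W$ as $u-v$, with $u,v\in N$ of norm at most $C$. Then $h(u),h(v)\le C\epsilon$, so $cp/\epsilon\in\Pi-\Pi$. If $D$ is order attainable, then $\Psi\le C$, and hence $\|p\|_B\ge c/\epsilon$. This implies (W), with a smaller constant.

For the converse, we may replace $D_f$ by $\min(D_f,1/\epsilon)$. Then $\theta\le C\epsilon^{-2}$ and $L\le C$. By (W), the function $|x_J|+\dist(x,\mathcal W)$ is a norm on $\R^{E_0}$. There are finitely many possible sets $J$, so
\begin{equation}
|x|\le C\big(|x_J|+\dist(x,\mathcal W)\big). \label{eq:norm}
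\end{equation}
Put $t_k=2^{-k}/\epsilon$. For $w\in\Pi_k$ we have $|w_J|\le C\epsilon2^{-k}\theta\le Ct_k$. By (\ref{eq:growth}) and (\ref{eq:norm}), $|w|\le C(1+t_k)$. Hence each nonzero $p\in\Pi_k-\Pi_k$ satisfies
\[
|p_J|\le Ct_k,\qquad d:=\dist(p,\mathcal W)\le C(1+t_k^\chi).
\]
If $|p_J|\ge d$, then $|p|^2/\|p\|_B\le C\epsilon|p_J|$. Otherwise $|p|^2/\|p\|_B\le|p|/B_{\min}\le Cd/B_{\min}$. Thus
\begin{equation}
\Psi(\Pi_k)\le C2^{-k}+C(1+t_k^\chi)/B_{\min}. \label{eq:scale}
\end{equation}
Sum (\ref{eq:scale}) over $k\le2\log_2(1/\epsilon)$, and use (\ref{eq:tail}) for larger $k$. In both cases $\Psi^*\le C$, and (\ref{eq:main1}) applies.
\end{proof}

\subsection{Finite-State Channels}
\begin{thm}\label{thm:finite}
Suppose there are finitely many channel states. Then $D$ is order attainable if and only if (W) holds and every saturated link carries a flow with $D_f=\Omega(\log(1/\epsilon))$.
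\end{thm}
\begin{proof}
Here $h_0$ is a maximum of finitely many linear forms. Hoffman's bound \cite{Hoffman} says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $\dist(w,N)\le Ch_0(w)$ for $w\ge0$. So (\ref{eq:growth}) holds with $\chi=0$. Lemma~\ref{lem:ht} gives sufficiency, and also the necessity of (W).

Let $e$ be saturated. If all vectors of $N$ vanished at $e$, we would have $w_e\le Ch_0(w)$ for all $w\ge0$. This would put $\rho^*+\mathbf e_e/C$ in $\Gamma$, a contradiction. So some $\pi\in N$ has $\pi_e>0$, and $s_e\le h(\pi)/\pi_e\le C\epsilon$. For an order attainable family $L$ is bounded, and therefore $B_e\ge c\log(1/\epsilon)$.
\end{proof}

The logarithm in (\ref{eq:main2}) cannot be dropped. Take two interfering links, independently ON with probability $\frac12$, with one flow on each. Let $\lambda^*=(\frac38,\frac38)$ and $D=(1,1/\epsilon)$. Then $\mathcal W$ is spanned by $(1,1)$, and (\ref{eq:scale}) gives $\Psi\le C$. Yet $\kappa(D)\ge cL\ge c\log(1/\epsilon)$.

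\subsection{Continuous Fading}
Now let the schedules be the independent sets of a conflict graph on $E$. This includes the interference sets of \cite{KS}. An active link $e$ has rate $\gamma_e$, and the $\gamma_e$ are independent. Each has an atom at zero and, on $(0,1]$, a bounded density that is bounded below near zero. Truncated Rayleigh fading with random blockage and Shannon rates is an example.

Call $\rho^*$ \emph{nondegenerate} if some $\pi\in N$ is positive on every saturated link. A \emph{cluster} is a connected component of the conflict graph restricted to the saturated links.

\begin{thm}\label{thm:cont}
In this model, let $\rho^*$ be nondegenerate. Then $D$ is order attainable if and only if every cluster carries a flow with $D_f=\Omega(1/\epsilon)$, and every saturated link carries a flow with $D_f=\Omega(1/\sqrt\epsilon)$.
\end{thm}
\begin{proof}
We work in $\R^{E_0}$. Let $\mathcal M$ be the random finite set of rate vectors of the schedules, restricted to $E_0$. Two distinct members differ at a link with $\gamma_e>0$. Conditioning on the other links and using the bounded density, the probability that two distinct members have $\pi$-weights within $x$ of each other is at most $Cx$. In particular the member $\mu^\pi$ of largest $\pi$-weight is almost surely unique.

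Replacing $\pi$ by $\pi+v\ge0$ changes the maximizer with probability at most $C|v|$, and the change gains at most $C|v|$. Thus
\[
0\le H(\pi+v)-\ip{\pi+v}{\E\mu^\pi}\le C|v|^2.
\]
Since $h_0$ is minimized at the interior point $\pi$, we get $\E\mu^\pi=\rho^*$ on $E_0$. Therefore
\begin{gather}
h_0(\pi+v)\le C|v|^2, \label{eq:smooth}\\
h_0(w)=\E\Big[\max_{\mu\in\mathcal M}\ip w\mu-\ip w{\mu^\pi}\Big]. \label{eq:regret}
\end{gather}

Let $e,e'$ be conflicting saturated links, with $x=w_e/\pi_e$ larger than $y=w_{e'}/\pi_{e'}$. The integrand in (\ref{eq:regret}) is nonnegative. Consider the event that only these two links have positive rate, and that $u=\pi_e\gamma_e$ is less than $u'=\pi_{e'}\gamma_{e'}$. There the integrand equals $(xu-yu')^+$. So, for some $u_0>0$,
\[
h_0(w)\ge c\int_0^{u_0}\!\!\int_0^{u'}(xu-yu')^+du\,du'=\frac{cu_0^3(x-y)^2}{6x}.
\]
Let $\pi^j$ be the restriction of $\pi$ to the $j$th cluster. Summing along paths in each cluster,
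\begin{equation}
\dist(w,\mathrm{span}\{\pi^j\})^2\le C|w|\,h_0(w). \label{eq:curved}
\end{equation}
Different clusters do not conflict, so $\sum_jh_0(\pi^j)=h_0(\pi)=0$ and each $\pi^j$ is in $N$. With (\ref{eq:curved}), this shows that $\mathcal W=\mathrm{span}\{\pi^j\}$. Hence (W) is the stated condition on clusters, and (\ref{eq:growth}) holds with $\chi=\frac12$.

By Lemma~\ref{lem:ht}, it remains only to show that the condition on links is necessary. By (\ref{eq:smooth}), both $c\pi/\epsilon$ and $c(\pi+\sqrt\epsilon\,\mathbf e_e)/\epsilon$ lie in $\Pi$ for a small constant $c$. Their difference gives $\Psi\ge c/(\sqrt\epsilon B_e)$. If $\Psi$ is bounded, then $B_e=\Omega(1/\sqrt\epsilon)$.
\end{proof}

In both theorems, a flow that is not needed to satisfy the conditions can have bounded delay, even if its whole route is saturated. For example, if one flow with target $1/\epsilon$ crosses every saturated link, all other flows can have bounded delay simultaneously.

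\subsection{Queue Weighted Backpressure}
Consider two interfering links, with one single-hop flow on each. The rates $\gamma_1,\gamma_2$ are independent. Each is zero with probability $\frac12$, and otherwise uniform on $(0,1]$, so $\E\max(\gamma_1,\gamma_2)=\frac5{12}$. The arrivals are independent Bernoulli variables of mean $\frac5{24}(1-\epsilon)$. Theorem~\ref{thm:cont}, with $\pi=(1,1)$, shows that the targets $(1/\sqrt\epsilon,1/\epsilon)$ are order attainable.

The rule of \cite{KS}, applied in every slot as in \cite{KS2}, serves a link maximizing $\omega_e(Q_e)Q_e\gamma_e$. There $\omega_e$ is a logistic function centered at the target backlog. We allow much more freedom.

\begin{thm}\label{thm:bp}
There are absolute constants $c,\epsilon_0>0$ with the following property. Let $\epsilon<\epsilon_0$, and let $\omega_1,\omega_2$ be any positive nondecreasing functions, possibly depending on $\epsilon$. If both mean delays are finite under this rule, then both are at least $c/\epsilon$.
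\end{thm}
\begin{proof}
Let $W_e=\omega_e(Q_e)Q_e$. Let $y=\min_eW_e/\max_eW_e$, with $y=0$ if a queue is empty. Let $S^*(t)$ serve the better channel at its full rate, and put
\[
\ell(t)=\E[S_1^*+S_2^*-S_1-S_2\,|\,\Ft]\in[0,1].
\]
As in Theorem~\ref{thm:conv}, $\E_T[S]\to\rho$, so $\E_T[\ell]\to5\epsilon/12$.

Suppose $W_1\ge W_2$ and $W_1>0$. Link 1 is served when $y\gamma_2<\gamma_1<\gamma_2$. Integrating $\gamma_2-\gamma_1$ over this event gives $\ell\ge(1-y)^2/24$. The same bound holds in the symmetric case, and when both queues are empty. The worse channel is chosen with conditional probability at most $1-y$, so $\E[\|S-S^*\|_1|\Ft]\le2(1-y)+\ell$. By Jensen's inequality, for large $T$,
\begin{equation}
\E_T[1-y]\le C\sqrt\epsilon,\qquad\E_T\|S-S^*\|_1\le C\sqrt\epsilon. \label{eq:close}
\end{equation}

Let $l=\lfloor x/\epsilon\rfloor$ for a constant $x\in(0,1)$, and let $\xi$ be the sum of $A-S^*$ over the slots $t,\dots,t+l-1$. The summands are i.i.d.\ and bounded, their covariance tends to a positive definite matrix, and $|\E\xi|\le1$. By the central limit theorem there is $c_0>0$, independent of $x$, such that for small $\epsilon$
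\[
\Prob(\xi_1\ge2\sqrt l,\ \xi_2\le-\sqrt l)\ge3c_0.
\]
By (\ref{eq:close}), the sum of $\|S-S^*\|_1$ over these slots exceeds $\sqrt l$ with $\Prob_T$-probability at most $C\sqrt x$. Fix $x$ so that this is at most $c_0$. Also by (\ref{eq:close}), there is a constant $C_2$ such that $y\ge1-C_2\sqrt\epsilon$ at both times $t$ and $t+l$, except with probability $c_0$.

With $\Prob_T$-probability at least $c_0$, we therefore have both bounds on $y$, together with
\[
Q_1(t+l)\ge Q_1(t)+\sqrt l,\qquad Q_2(t+l)\le Q_2(t).
\]
On this event $Q_1(t)>0$ and $W_2(t+l)\le W_2(t)$. Since $\omega_1$ is nondecreasing,
\[
1+\frac{\sqrt l}{Q_1(t)}\le\frac{W_1(t+l)}{W_1(t)}\le(1-C_2\sqrt\epsilon)^{-2}.
\]
So $Q_1(t)\ge c\sqrt{l/\epsilon}\ge c/\epsilon$ on this event, and $\E_T[Q_1]\ge c/\epsilon$. The argument for flow 2 is symmetric.
\end{proof}

\section{Conclusion}
For fixed-route networks satisfying (A1) and (A2), the mean delay region can be read from the capacity region up to a logarithmic factor, at every load. Up to this factor, only the loosest target on each link matters. In the two heavy traffic settings of Section V the description is exact up to constants, and three delay classes suffice. Under continuous fading, protecting a flow can require link weights that respond much less to its backlog than backpressure weights do. We leave open a constant-factor test valid at all loads, the best dependence on the size of the network, and a distributed computation of the weights in (\ref{eq:V}).

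\begin{thebibliography}{99}
\bibitem{TE} L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, 1992.
\bibitem{GNT} L.~Georgiadis, M.~J. Neely, and L.~Tassiulas, ``Resource allocation and cross-layer control in wireless networks,'' \emph{Found. Trends Netw.}, vol.~1, no.~1, 2006.
\bibitem{KS} A.~Krishnan K.~S. and V.~Sharma, ``Distributed control and quality-of-service in multihop wireless networks,'' in \emph{Proc. IEEE ICC}, 2018. arXiv:1711.01115.
\bibitem{KS2} A.~Krishnan K.~S. and V.~Sharma, ``Quality-of-service in multihop wireless networks: Diffusion approximation,'' arXiv:1810.12209, 2018.
\bibitem{CM} E.~G. Coffman and I.~Mitrani, ``A characterization of waiting time performance realizable by single-server queues,'' \emph{Oper. Res.}, vol.~28, no.~3, 1980.
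\bibitem{BPT} D.~Bertsimas, I.~C. Paschalidis, and J.~N. Tsitsiklis, ``Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance,'' \emph{Ann. Appl. Probab.}, vol.~4, no.~1, 1994.
\bibitem{KK} S.~Kumar and P.~R. Kumar, ``Performance bounds for queueing networks and scheduling policies,'' \emph{IEEE Trans. Autom. Control}, vol.~39, no.~8, 1994.
\bibitem{XE} D.~Xue and E.~Ekici, ``Delay-guaranteed cross-layer scheduling in multi-hop wireless networks,'' arXiv:1009.4954, 2010.
\bibitem{JM} N.~Jones and E.~Modiano, ``Scheduling in multi-hop wireless networks with deadlines,'' arXiv:2604.17493, 2026.
\bibitem{SWZ} D.~Shah, N.~S. Walton, and Y.~Zhong, ``Optimal queue-size scaling in switched networks,'' \emph{Ann. Appl. Probab.}, vol.~24, no.~6, 2014.
\bibitem{Stolyar} A.~L. Stolyar, ``MaxWeight scheduling in a generalized switch: State space collapse and workload minimization in heavy traffic,'' \emph{Ann. Appl. Probab.}, vol.~14, no.~1, 2004.
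\bibitem{ES} A.~Eryilmaz and R.~Srikant, ``Asymptotically tight steady-state queue length bounds implied by drift conditions,'' \emph{Queueing Syst.}, vol.~72, 2012.
\bibitem{HM} D.~Hurtado-Lange and S.~T. Maguluri, ``Heavy-traffic analysis of queueing systems with no complete resource pooling,'' \emph{Math. Oper. Res.}, vol.~47, no.~4, 2022.
\bibitem{XSRG} R.~Xie, Z.~Scully, R.~Righter, and I.~Grosof, ``Optimal scheduling in generalized switch in heavy traffic,'' arXiv:2609.17735, 2026.
\bibitem{BW} S.~L. Bell and R.~J. Williams, ``Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: Asymptotic optimality of a threshold policy,'' \emph{Ann. Appl. Probab.}, vol.~11, no.~3, 2001.
\bibitem{Meyn} S.~Meyn, ``Stability and asymptotic optimality of generalized MaxWeight policies,'' \emph{SIAM J. Control Optim.}, vol.~47, no.~6, 2009.
\bibitem{BG} R.~A. Berry and R.~G. Gallager, ``Communication over fading channels with delay constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~5, 2002.
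\bibitem{Neely} M.~J. Neely, ``Optimal energy and delay tradeoffs for multiuser wireless downlinks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~9, 2007.
\bibitem{SM} A.~Sinha and E.~Modiano, ``Optimal control for generalized network-flow problems,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~1, 2018.
\bibitem{SS} S.~Shalev-Shwartz, ``Online learning and online convex optimization,'' \emph{Found. Trends Mach. Learn.}, vol.~4, no.~2, 2012.
\bibitem{John} F.~John, ``Extremum problems with inequalities as subsidiary conditions,'' in \emph{Studies and Essays Presented to R.~Courant}. Interscience, 1948.
\bibitem{WSP} X.~Wu, R.~Srikant, and J.~R. Perkins, ``Scheduling efficiency of distributed greedy scheduling algorithms in wireless networks,'' \emph{IEEE Trans. Mobile Comput.}, vol.~6, no.~6, 2007.
\bibitem{Hoffman} A.~J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, no.~4, 1952.
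\end{thebibliography}
\end{document}
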